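# Finding All the Zeros of a Random Polynomial System in Polynomially Many Parallel Newton Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shub and Smale bounded the number of parallel Newton steps that suffice to find, with probability $\sigma$, all the zeros of a random system of $n$ homogeneous equations of degree at most $D$ in $n+1$ complex variables. Their bound is proportional to the Bezout number and to $1/(1-\sigma)$. We give a bound polynomial in $n$, $D$ and $\log\frac1{1-\sigma}$, still with one path for each zero. The algorithm is randomized and uses exact real arithmetic. It also applies to every fixed system with nonsingular zeros, given a bound on its condition number, and that bound enters only through its logarithm. The method replaces the linear homotopy by a discretized Brownian path.

## 1. Introduction.

### 1A. The Longest Path.

Let $\mathcal H_{(d)}$ be the space of systems $f=(f_1,\dots,f_n)$ of complex forms of degrees $d_1,\dots,d_n$ in $x_0,\dots,x_n$, with Weyl's unitarily invariant norm. Write $N$ for its dimension, $D=\max d_i$ and $\mathcal D=\prod d_i$. We assume $D\ge2$ throughout. The letter $c$ denotes universal constants, not always the same.

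A point of projective space is an *approximate zero* of $f$, with associated zero $\zeta$, if $j$ projective Newton steps multiply its distance to $\zeta$ by at most $2^{1-2^j}$, for every $j$.

Shub–Smale [1996, Theorem A] follow the $\mathcal D$ solution paths of a linear homotopy side by side. They prove that, for a suitable start system and $f$ uniform on the unit sphere,

$$\frac{cD^3\,\mathcal D\,n^2(n+1)(N-1)(N-2)}{1-\sigma}\tag{1}$$

steps on each path find all the zeros with probability $\sigma$. We remove the factors $\mathcal D$ and $N^2$, and we make the dependence on $1-\sigma$ polylogarithmic.

**Theorem A.** *Let $0<\sigma<1$ and $L=n\log D+\log\frac1{1-\sigma}$. There is a randomized algorithm which follows $\mathcal D$ paths in parallel and takes at most*

$$c\,n^2D^4L^5\log(DL)$$

*Newton steps on each. If $f$ is uniform on the unit sphere of $\mathcal H_{(d)}$, then with probability at least $\sigma$ it returns one approximate zero for each of the $\mathcal D$ zeros of $f$. The random choices can be fixed, depending only on $(d)$ and $\sigma$, so that it succeeds on a set of $f$ of measure at least $\sigma$.*

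**Remarks.** (1) For $n$ quadrics and fixed $\sigma$, the bound falls from order $2^nn^9$ to order $n^7\log n$. If all $d_i\ge2$, then (1) is at least a constant times $2^nD^6/(1-\sigma)$, so the new bound never exceeds a constant times (1).

(2) Our Newton steps are affine, for systems of degree at most $D$ in at most $n$ unknowns. Between them we extrapolate from points already computed, and the Newton steps that produce these points are counted. We compute with exact real numbers and allow $\exp$ and $\log$, hence roots. The whole cost of one path is $N(nDL)^{O(1)}$ operations.

(3) Most later work concerns a single zero. See Shub–Smale [1994], Beltrán–Pardo [2011], Bürgisser–Cucker [2011] and Lairez [2017]. The expected number of steps on a randomly chosen path is $O(nD^{3/2}N^{1/2})$ in Armentano et al. [2016] and $O(n^4D^2)$ in Lairez [2020]. Beltrán–Pardo [2011] obtain all the zeros by repetition, with total work nearly linear in $\mathcal D$.

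(4) These results control the mean over the paths, whereas the parallel time is the maximum. Passing from one to the other loses a factor $\mathcal D$. The higher moments bounded by Beltrán–Shub [2010] reduce the loss only to a fractional power of $\mathcal D$. We know of no earlier polynomial bound for the longest path.

(5) Elimination methods also run in small parallel time (Renegar [1992]). They work with matrices of order at least $\mathcal D$, and so use far more than one processor per zero. For $n=1$ there are much faster methods than ours, such as Pan [1987].

(6) We prove nothing about the linear homotopy itself or about bit complexity. The exponents have not been optimized.

### 1B. A Fixed System.

The randomness of $f$ is used only to bound the normalized condition number

$$\mu(f)=\max_{f(\zeta)=0,\ \|\zeta\|=1}\|f\|\,\big\|(Df(\zeta)|_{\zeta^\perp})^{-1}\operatorname{diag}(d_i^{1/2})\big\| .$$

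If $\mu(f)<\infty$, then $f$ has exactly $\mathcal D$ zeros. A *label* is a sequence of integers $(i_1,\dots,i_n)$ with $1\le i_k\le d_k$. There are $\mathcal D$ labels.

**Theorem B.** *Let $M\ge1$, $0<\delta<1$ and $L=n\log D+\log(M/\delta)$. There are a random seed, consisting of $2N+(nDL)^{O(1)}$ independent Gaussian or uniform real numbers, and a deterministic procedure with input $f$, $M$, $\delta$, the seed and a label, with these properties.*

(a) *The procedure takes at most $c\,n^2D^4L^5\log(DL)$ Newton steps and $N(nDL)^{O(1)}$ operations.*

(b) *For every $f$ with $\mu(f)\le M$, with probability at least $1-\delta$ over the seed, the outputs for all $\mathcal D$ labels are approximate zeros of $f$ and their associated zeros are distinct.*

Thus a good seed numbers the zeros, and the zero with any given number is approximated without computing the others. The processors share the seed and exchange nothing else. Theorems A and B are proved in section 2.

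### 1C. Random Paths and Their Lifts.

Let $F=(g,h):\mathbb C^k\to\mathbb C^{k-1}\times\mathbb C$ be a polynomial map, $Y=g^{-1}(0)$ and $e=(0,\dots,0,1)$. Suppose that $Dg$ has rank $k-1$ on $Y$ and that $h:Y\to\mathbb C$ is proper. Then $Y$ is a smooth curve and $h$ is a finite branched covering. Its fiber $Y_t$ is the set of solutions of $F=te$. Critical points, critical values and lifts will refer to this covering.

For noncritical $p\in Y$, let $\rho(p)\in(0,\infty]$ be the radius of the largest disc about $h(p)$ on which $h$ has a holomorphic section through $p$.

Let $1\le R\le H$ and $H\ge(100k)^{20}$. We call such an $F$ *tame* if the following hold.

* **(T1)** $\|p\|\le R$ for all $p\in Y$ with $|h(p)|\le4$.
* **(T2)** $F$ and its derivatives up to order three have norm at most $H$ on the ball $\|x\|\le4R$.
* **(T3)** The critical points with $|h|\le4$ are nondegenerate, and the values at any two of them differ by more than $H^{-12}$.
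* **(T4)** $\|DF(p)^{-1}\|\le H^4\min(1,\rho(p))^{-2}$ for all noncritical $p\in Y$ with $|h(p)|\le3$.

Let $\eta$ be the power of two in $(H^{-15}/2,H^{-15}]$ and let $K=16\sqrt{\log H}$. A *polygon* is a path $\gamma:[0,1]\to\mathbb C$ with $\gamma(0)=0$ which is affine between consecutive multiples of $\eta^2$. It is *admissible* if

$$|\gamma(\tau)-\gamma(\tau')|\le|\tau-\tau'|^{1/2}\quad\text{for all }\tau,\tau'.$$

It then stays in the closed unit disc, and its sides have length at most $\eta$. The *random polygon* has vertices $W(j\eta^2)/K$, where $W$ is complex Brownian motion with $\mathbb E|W(\tau)|^2=\tau$.

Define the *weight* of a lift $p(\tau)$ of a polygon to be

$$S=\sum_{0\le j<\eta^{-2}}w(p(j\eta^2)),\qquad w=\begin{cases}\log H&\text{if }\rho<2\eta,\\ \eta^2/\rho^2&\text{if }2\eta\le\rho\le\frac12,\\0&\text{if }\rho>\frac12.\end{cases}$$

**Theorem C1.** *Let $F$ be tame, let $0$ be a regular value of the covering, and let $p_0\in Y_0$. For every integer $i\ge1$, the probability that the random polygon is admissible and that its lift from $p_0$ has $S>c\,ik\log^3H$ is at most $2^{-i}$.*

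**Theorem C2.** *Let $F$ be tame, and let $\gamma$ be an admissible polygon at distance at least $H^{-20}$ from the critical values. Let $p(\tau)$ be a lift of $\gamma$ with weight $S$. Given $F,R,H$ and a point within $H^{-200}$ of $p(1)$, one can compute a point within $H^{-200}$ of $p(0)$ in at most $c(1+S)$ moves. A move reads a bounded number of vertices of $\gamma$. It uses at most $c\log H\log\log H$ Newton steps and $(k\log H)^{O(1)}$ other operations.*

The degree of the covering does not appear in Theorem C1, and the tail is exponential. A union bound over all the lifts therefore costs only a factor $\log\mathcal D$. The two theorems are proved in sections 3 and 4.

**General Remark.** Several ingredients come from earlier work. Lifting paths from the plane of values goes back to Smale [1981]. In one variable, Kim–Martens–Sutherland [2018] measure the cost by the distance to the branch points. Telen–Van Barel–Verschelde [2020] choose step sizes from Taylor coefficients. Adding one equation at a time is familiar from Giusti–Lecerf–Salvy [2001] and Hauenstein–Sommese–Wampler [2011].

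The closest predecessor of Theorem C1 is Binder–Braverman [2012]. By squaring a subharmonic function, they show that the walk on spheres in a bounded plane domain comes within $\varepsilon$ of the boundary in $O(\log^2(1/\varepsilon))$ expected steps. Their walk then stops. Ours must continue past the branch points, on every sheet. To allow this we cancel the poles of the subharmonic function with the Jacobian determinant, which gives a bounded function on the curve.

## 2. Proof of Theorems A and B.

We assume Theorems C1 and C2, and begin with two lemmas. The first is standard.

**Lemma 1.** *Let $\Phi$ be holomorphic near the closed ball of radius $r$ about $x\in\mathbb C^k$, with values in $\mathbb C^k$. Suppose $\|D\Phi(x)^{-1}\|\le A$, $\|D^2\Phi\|\le B$ on the ball, and $2ABr\le1$. Let $x',x''$ lie in the ball.*

(a) *We have $\|D\Phi(x')^{-1}\|\le2A$ and $\|x'-x''\|\le2A\|\Phi(x')-\Phi(x'')\|$. The image of the ball contains the ball of radius $r/(2A)$ about $\Phi(x)$.*

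(b) *A Newton step for $\Phi-\Phi(x)$ sends $x'$ to within $AB\|x'-x\|^2$ of $x$.*

*Proof.* For every $y$, the map $x'\mapsto x'-D\Phi(x)^{-1}(\Phi(x')-y)$ has derivative of norm at most $\frac12$. It preserves the ball if $\|y-\Phi(x)\|\le r/(2A)$. This gives (a), and Taylor's formula gives (b). □

The second lemma says that a bounded algebraic function rarely has a large derivative.

**Lemma 2.** *Let $P_1,\dots,P_l,u$ be polynomials in $(a,y)\in\mathbb C\times\mathbb C^l$ whose degrees have product at most $\Pi$. Near a solution of $P=0$ at which $\partial P/\partial y$ is invertible, regard $y$, and hence $u$, as a function of $a$. Let $a$ be random with density at most $H^2/\pi$. Then the probability that some such solution has $|u|\le A$ and $|du/da|\ge B$ is at most $\Pi H^2A^2/B^2$.*

*Proof.* The solutions with $\partial P/\partial y$ invertible form a Riemann surface with local coordinate $a$. Let $E$ be the subset where the two inequalities hold. The points of $E$ with a given value $u_0$ of $u$ are nonsingular solutions of $P=0$, $u=u_0$. By Bezout's theorem there are at most $\Pi$ of them. Hence the projection of $E$ to the $a$-plane has area at most

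$$\int_E|da|^2\le B^{-2}\int_E|du|^2\le\Pi\pi A^2/B^2.\qquad\square$$

Now normalize $\|f\|=1$ and put

$$Q=100n(2D)^nM/\delta,\qquad R=Q^{80},\qquad H=Q^{100D}.$$

Then $Q\ge\max(N,\,100n\mathcal D,\,200D)$ and $\log Q\le cL$. Let $\Gamma$ be a standard complex Gaussian in $\mathcal H_{(d)}$ and set $\tilde f=f+Q^{-10}\Gamma$.

Let $f^{(k)}$ consist of the first $k$ forms of $\tilde f$, with $x_{k+1},\dots,x_n$ set to zero. It is Gaussian in its own Weyl space, with variance $Q^{-20}$ in each orthonormal coordinate. Almost surely it has $\mathcal D_k=d_1\cdots d_k$ zeros. The empty system $f^{(0)}$ has the single zero $x_0=1$.

For $1\le k\le n$ and $x\in\mathbb C^k$ define

$$F_k(x)=\big(f^{(k)}_1,\dots,f^{(k)}_{k-1},\,f^{(k)}_k/T_k\big)(x,1),\qquad T_k=Q^{65d_k}.$$

When $k$ is understood we write $F_k=(g,h)$ and $Y=g^{-1}(0)$. The coefficients of $F_k$ are independent, and each has density at most $H^2/\pi$.

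We use three known facts.

* **(K1)** $\|D^jf(x)\|\le D^j\|f\|\max(1,\|x\|)^D$ for every $f\in\mathcal H_{(d)}$ and $j\ge0$. On the left $D^j$ denotes the $j$th derivative (Blum et al. [1998, Chapter 14]).
* **(K2)** Every point within distance $1/(10D^{3/2}\mu(f))$ of a zero $\zeta$ of $f$ is an approximate zero with associated zero $\zeta$ (same chapter; see also Bürgisser–Cucker [2011]).
* **(K3)** If $f$ is complex Gaussian with any mean and variance $\varepsilon^2$, then
$$\mathbb E\sum_\zeta\big\|(Df(\zeta)|_{\zeta^\perp})^{-1}\operatorname{diag}(d_i^{1/2})\big\|^2\le n\mathcal D/\varepsilon^2,$$
where the sum is over the zeros, represented by unit vectors. If $f$ is uniform on the sphere, then $\mathbb E\,\mu(f)^2\le nN\mathcal D$ (Armentano et al. [2016, Theorem 2 and Remark 4]).

**Proposition 1.** *The following hold except with probability $2Q^{-3}$. First, $\|\tilde f-f\|\le Q^{-8}$. Second, for each $k$, $Dg$ has rank $k-1$ on $Y$, and every unit zero $z$ of $f^{(k-1)}$ satisfies*

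$$\|(Df^{(k-1)}(z)|_{z^\perp})^{-1}\|\le Q^{13},\qquad|v_z|\ge Q^{-13},\quad\text{where }v_z=f^{(k)}_k(z,0).$$

*Proof.* Since $\mathbb E\|\Gamma\|^2=N\le Q$, the first assertion fails with probability at most $Q^{-3}$. The rank condition holds almost surely, by Sard's theorem applied to the constant terms of $g$.

Fix $k$. By (K3), the bound on the inverse fails with probability at most $n\mathcal DQ^{-6}$. Given $f^{(k-1)}$, each $v_z$ is Gaussian with variance $Q^{-20}$, so the last bound fails with probability at most $\mathcal DQ^{-6}$. Now sum over $k$. □

The next proposition passes from the zeros of $f^{(k-1)}$ to a whole fiber of the $k$th covering.

**Proposition 2.** *Assume the conclusions of Proposition 1. Fix a unit representative $z$ of each zero of $f^{(k-1)}$, write $d=d_k$, and let $Q^{-4}\le|t|\le4$.*

(a) *The map $h:Y\to\mathbb C$ is proper, and (T1) and (T2) hold. The fiber $Y_t$ consists of $\mathcal D_k$ distinct points $x(z,s)$, indexed by the pairs $(z,s)$ with $s^d=v_z/(T_kt)$.*

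(b) *Let $\|\tilde z-z\|\le2H^{-200}$. The $d$ roots $\tilde s$ of $\tilde s^d=f^{(k)}_k(\tilde z,0)/(T_kt)$ correspond bijectively to the $d$ values of $s$. Starting at $\tilde z/\tilde s$, at most $c\log\log H$ Newton steps for $F_k-te$ give a point within $H^{-200}$ of $x(z,s)$.*

*Proof.* No $v_z$ vanishes, so the leading forms of $F_k$ have no common nontrivial zero. Thus $F_k$ is proper and its fibers have at most $\mathcal D_k$ points. Condition (T2) follows from (K1), since $2D^3(5R)^D\le H$.

Consider $\Phi(y,s)=(f^{(k)}(y,s),s)$ near $(z,0)$. Suppose $D\Phi(z,0)$ maps $(y^\perp+\theta z,\dot s)$ to a unit vector, where $y^\perp\perp z$. We use (K1) and Euler's identity. The last coordinate gives $|\dot s|\le1$. The first $k-1$ give $\|y^\perp\|\le Q^{13}(1+2D)$. The $k$th gives

$$|\theta|\le Q^{13}\big(1+2D+2D\|y^\perp\|\big).$$

Hence $\|D\Phi(z,0)^{-1}\|\le Q^{28}$.

Apply Lemma 1 with $A=Q^{28}$, $B=Q^2$ and $r=Q^{-31}$. For $|s|\le Q^{-60}$ we get a point $y_z(s)$, continuous in $s$, with

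$$f^{(k)}(y_z(s),s)=v_ze,\qquad\|y_z(s)-z\|\le2Q^{28}|s|,\qquad\|(\partial_yf^{(k)})^{-1}\|\le2Q^{28}.$$

If $s^d=v_z/(T_kt)$, then $Q^{-79}\le|s|\le Q^{-60}$. By homogeneity, $x(z,s)=y_z(s)/s$ is a nonsingular solution of $F_k=te$, and its norm is at most $R$.

Suppose $x(z,s)=x(z',s')$. Replace $s,s',t$ by $\lambda s,\lambda s',\lambda^{-d}t$ for $0<\lambda\le1$. This gives two continuous families of nonsingular solutions. They agree at $\lambda=1$, hence for all $\lambda$. Multiplying by $\lambda$ and letting $\lambda\to0$ gives $z/s=z'/s'$, so $(z,s)=(z',s')$.

We have therefore found the whole fiber. Taking $|t|=4$ and applying the maximum principle on the compact set $Y\cap\{|h|\le4\}$ gives (T1).

For (b), note that $f_k^{(k)}(\tilde z,0)/v_z$ is within $H^{-199}$ of $1$. This matches the roots, with $|s/\tilde s-1|\le2H^{-199}$. Newton's method commutes with the substitution $y=sx$ and with scaling the equations. So the iteration is the one for $f^{(k)}(y,s)=v_ze$, started at $\tilde zs/\tilde s$. That point is within $3Q^{-32}$ of $y_z(s)$. By Lemma 1(b), the error in $y$ after $j$ steps is at most $Q^{-2^j}$. □

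**Proposition 3.** *The probability that the conclusions of Proposition 1 hold and some $F_k$ is not tame is at most $Q^{-3}$. Almost surely each covering has at most $Q^4$ critical points.*

*Proof.* Fix $k$. It remains to check (T3) and (T4). In each use of Lemma 2, the parameter is one coefficient of $F_k$ and we condition on the others. There are at most $4n$ polynomials, each of degree at most $D+1$, so we may take $\Pi=Q^4$.

*Condition (T3).* Put $y=(x,\lambda)\in\mathbb C^{2k-1}$ and $\Lambda(y)=h(x)+\sum\lambda_ig_i(x)$. Critical points of the covering correspond bijectively to solutions of $\nabla\Lambda=0$, and the critical value is $\Lambda(y)$. We can write

$$\Lambda(y)=\Lambda_0(y)+\sum a_iy_i,$$

where the $a_i$ are the linear coefficients of $h$ and the constant terms of $g$, and $\Lambda_0$ does not involve them.

By Sard's theorem, almost surely the Hessian $\nabla^2\Lambda$ is invertible at every solution. The critical points are then nondegenerate, and by Bezout's theorem they number at most $Q^4$. Along a solution we have

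$$\partial\Lambda/\partial a_i=y_i,\qquad\partial y/\partial a=-(\nabla^2\Lambda)^{-1}.$$

By Lemma 2, summed over the indices, each of the following events has probability at most $32n^2Q^4H^{-2}\le1/H$.

1. Some solution has $|\Lambda(y)|\le4$ and $|y_i|\ge H^2$ for some $i$. Take $u=\Lambda$ and $a=a_i$.
2. Some solution has $|y_i|\le H^2$ and $|\partial y_i/\partial a_j|\ge H^4$ for some $i,j$. Take $u=y_i$ and $a=a_j$.
3. Two solutions have $|\Lambda(y)-\Lambda(y')|\le H^{-12}$ and $|y_i-y_i'|\ge H^{-10}$ for some $i$. Take the system $\nabla\Lambda(y)=\nabla\Lambda(y')=0$, with $u=\Lambda(y)-\Lambda(y')$ and $a=a_i$.

Exclude these events, and let $y$ be a solution with $|\Lambda(y)|\le4$. By the first two, $\|(\nabla^2\Lambda(y))^{-1}\|\le H^5$. By the first, together with (T1) and (T2), the third derivative of $\Lambda$ has norm at most $H^4$ within distance $1$ of $y$. Lemma 1 shows that $\nabla\Lambda$ is injective within distance $H^{-9}/2$ of $y$. Any other solution thus differs from $y$ by at least $H^{-10}$ in some coordinate. As the third event is excluded, (T3) follows.

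*Condition (T4).* Let $I(t)$ be the maximum of $\|DF_k(x)^{-1}\|$ over the $x\in Y_t$ with $\|x\|\le R$, or $0$ if there are none. For fixed $t$, these solutions are almost surely nonsingular. Up to sign, the entries of $DF_k^{-1}$ are the derivatives of the coordinates of $x$ with respect to the constant terms of $F_k$. So Lemma 2 gives

$$\operatorname{Prob}(I(t)>B)\le k^4Q^4H^2R^2/B^2\le H^5/B^2,$$

and $\mathbb EI(t)\le2H^{5/2}$. Except with probability $1/H$, the integral of $I$ over the disc $|t|\le4$ is therefore at most $H^4$.

Let $p$ be noncritical with $|h(p)|\le3$, and let $\xi$ be the section through $p$. On the disc of radius $\min(1,\rho(p))$ about $h(p)$, the function $\|DF_k(\xi(t))^{-1}\|$ is subharmonic and at most $I(t)$. The mean value inequality gives (T4).

The total probability excluded is at most $4n/H\le Q^{-3}$. □

**Proposition 4.** (a) *Except with probability $Q^{-3}$, the random polygon is admissible and $|\gamma(1)|\ge Q^{-4}$.*

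(b) *For a fixed admissible polygon, the probability that it comes within $H^{-20}$ of a critical value of one of the $n$ coverings is at most $Q^{-3}$.*

*Proof.* A given pair of vertices violates $|\gamma(\tau)-\gamma(\tau')|\le\frac12|\tau-\tau'|^{1/2}$ with probability $\exp(-K^2/4)=H^{-64}$. There are at most $16H^{60}$ pairs. If no pair violates the inequality, it also holds within each side. Splitting a time interval into at most three pieces then gives admissibility, because $\sqrt3/2\le1$. Also $\operatorname{Prob}(|\gamma(1)|<Q^{-4})\le K^2Q^{-8}\le Q^{-5}$. This proves (a).

An admissible polygon has length at most $1/\eta\le2H^{15}$, so its $H^{-20}$-neighborhood has area at most $5H^{-5}$. Changing the constant term of $h$ translates all the critical values. The probability in (b) is thus at most $nQ^4H^2\cdot5H^{-5}$. □

**Proof of Theorem B.** For the moment, let the seed consist of $\Gamma$ and an independent random polygon $\gamma$. We shorten it at the end.

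*The procedure.* Start with $\tilde z=1$. For $k=1,\dots,n$ do the following.

1. Apply Proposition 2(b) with $t=\gamma(1)$, using the $i_k$th root $\tilde s$ in order of argument.
2. Use Theorem C2 to follow $\gamma$ back to $0$, obtaining $\tilde x\in\mathbb C^k$.
3. Replace $\tilde z$ by $(\tilde x,1)/\|(\tilde x,1)\|$.

Output $\tilde z$. The procedure *aborts* if an operation is undefined, or if a stage needs more than $cn\log^3H\log Q$ moves, with $c$ sufficiently large. The number of Newton steps is thus at most

$$c\,n^2\log^4H\,\log Q\,\log\log H\le c\,n^2D^4L^5\log(DL).$$

*Correctness.* Call the seed *good* if it avoids the exceptional events of Propositions 1, 3 and 4. Their total probability is at most $5Q^{-3}$. Suppose the seed is good and no label aborts.

We claim that after stage $k$, the vectors $\tilde z$ for the prefixes $(i_1,\dots,i_k)$ lie within $2H^{-200}$ of unit representatives of the zeros of $f^{(k)}$, one for each zero. Assume this for $k-1$. By Proposition 2, the prefixes of length $k$ then correspond bijectively to the points of $Y_{\gamma(1)}$. All labels use the same path, and it avoids the critical values, so lifting gives a bijection from $Y_{\gamma(1)}$ to $Y_0$. Finally, $Y_0$ is the zero set of $f^{(k)}$, since no zero has $x_k=0$. This proves the claim.

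So the outputs approximate all $\mathcal D$ zeros of $\tilde f$. Let $\zeta$ be a unit zero of $f$. Apply Lemma 1 to $\tilde f$ on $\zeta+\zeta^\perp$, with $A=Q\ge2M$, $B=Q^2$ and $r=Q^{-3}/2$. It gives a zero of $\tilde f$ within $2Q^{-7}$ of $\zeta$. By (K2), the output near that zero is an approximate zero of $f$ associated to $\zeta$. Each of the $\mathcal D$ zeros of $f$ is therefore associated to one of the $\mathcal D$ outputs, as required.

*The probability of aborting.* Condition on $\Gamma$. If all the $F_k$ are tame and $0$ is a regular value of each covering, apply Theorem C1 with $i=\lceil4\log_2Q\rceil$ to every point of every fiber $Y_0$. There are at most $n\mathcal D\le Q$ such points. Hence the probability that the seed is good and some lift has $S>cn\log^3H\log Q$ is at most $Q^{-3}$. By Theorem C2, the probability that some label aborts is at most $6Q^{-3}\le Q^{-2}$.

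*A short seed.* Lévy's midpoint construction builds the polygon from a table of $\eta^{-2}$ independent standard complex Gaussians. Each vertex is an explicit linear combination of at most $c\log H$ entries. Choose $\kappa=(nDL)^{O(1)}$ larger than the number of entries read in one run, and larger than the number needed for two vertices.

We replace the table by a $\kappa$-wise independent one, using the polynomial construction of Joffe [1974] on a torus. Take $\alpha_0,\dots,\alpha_{\kappa-1}$ independent and uniform in $(\mathbb R/\mathbb Z)^2$, and put $\theta_j=\sum_lj^l\alpha_l$. Any $\kappa$ of the $\theta_j$ are independent and uniform, because a nonsingular integer Vandermonde matrix acts surjectively on a torus and so preserves Haar measure. If $\theta_j=(\theta',\theta'')\in(0,1]^2$, let the $j$th entry be $\sqrt{-\log\theta'}\exp(2\pi\sqrt{-1}\,\theta'')$. By Horner's rule and doubling, an entry costs $O(\kappa\log H)$ operations. This gives (a).

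The seed is still good except with probability $5Q^{-3}$. Indeed, Propositions 1, 3 and 4(b) use only the law of $\Gamma$, and the proof of 4(a) looks at two vertices at a time.

Now fix $\Gamma$ and one label. Partition the event of aborting according to the sequence of table positions read. Each part is determined by at most $\kappa$ fixed entries, so its probability is unchanged. Averaging over $\Gamma$, each label aborts with probability at most $Q^{-2}$. The total probability of failure is at most $(\mathcal D+1)Q^{-2}\le\delta$. □

**Proof of Theorem A.** Apply Theorem B with $\delta=(1-\sigma)/2$ and $M=(nN\mathcal D/\delta)^{1/2}$. By (K3), $\mu(f)>M$ with probability at most $\delta$. Since $N\le n(D+1)^n$, we have $\log(M/\delta)\le c\big(n\log D+\log\frac1{1-\sigma}\big)$. This proves the first assertion. The law of the seed does not depend on $f$, so the last assertion follows from Fubini's theorem. □

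## 3. Proof of Theorem C1.

Let $J=\det DF$ on $Y$. The cofactors of the last row of $DF$ form a nowhere vanishing holomorphic tangent field on $Y$, and $J$ is the derivative of $h$ along it. So $J$ vanishes exactly at the critical points, and it has simple zeros at the nondegenerate ones.

**Lemma 3.** *Let $p$ be noncritical, $t=h(p)$, and let $\xi$ be the section through $p$ on the disc $|t'-t|<\rho(p)$.*

(a) *On this disc, $\rho(\xi(t'))\ge\rho(p)-|t'-t|$. If $\rho(p)<\infty$, there is a critical point $q$, with value $b$, such that $|t-b|=\rho(p)$, $\xi(t')\to q$ as $t'\to b$, and $\rho(\xi(t'))\le|t'-b|$.*

(b) *Suppose $|t|\le2$ and $\rho(p)<2\eta$. Let $U$ be the component of $Y\cap\{|h-b|<3\eta\}$ containing $q$. Then $p\in U$, and $\rho=|h-b|$ on $U\setminus\{q\}$. On $U$, the function $V=\log|J^2/(h-b)|$ satisfies $|V|\le ck\log H$ and has oscillation at most $H^{-1/2}$.*

*Proof.* The first inequality is clear. Since $h$ is a finite covering, $\xi$ has a limit at each boundary point of its disc, and it extends across that point if the limit is noncritical. The disc is maximal, so the limit $q$ at some boundary point $b$ is critical. If $\rho(\xi(t'))>|t'-b|$, the section through $\xi(t')$ would take the value $q$ at $b$. But no section passes through a critical point. This proves (a).

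For (b), put $\omega=H^{-13}$. By (T3), $q$ is nondegenerate and is the only critical point with $|h-b|<\omega$. Its component over this disc therefore has a coordinate $v$, with $|v|<\sqrt\omega$, in which $h=b+v^2$. The set $U$ is $\{|v|^2<3\eta\}$, and it contains $p$ by (a). Also $\rho=|v|^2$ wherever $0<|v|^2\le\omega/2$.

The function $J^2/v^2$ is holomorphic and has no zeros. Since $|J|\le H^k$, the maximum principle shows that the harmonic function

$$V^*=(2k+13)\log H-V$$

is nonnegative. Where $|v|=\sqrt\omega/2$, condition (T4) gives $|J|\ge H^{-31k}$, so $V^*\le77k\log H$. Harnack's inequality gives $V^*(q)\le231k\log H$. On $U$ we have $|v|/\sqrt\omega\le2/H$, so a second use of Harnack's inequality gives $|V^*-V^*(q)|\le5V^*(q)/H$. Both assertions follow, as $H\ge(100k)^{20}$. □

Put $\beta=4\eta$ and $\ell=\log(1/\beta)$, so that $14\log H\le\ell\le15\log H$. Define a nonincreasing $C^1$ function by

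$$\psi(r)=\begin{cases}\ell^2+4\ell\log(\beta/r)+\ell(r^2/\beta^2-1)&\text{if }0<r\le\beta,\\ \log^2r&\text{if }\beta\le r\le1,\\0&\text{if }r\ge1.\end{cases}$$

The function $u(z)=\psi(|z|)+4\ell\log|z|$ equals $-3\ell^2+\ell(|z|^2/\beta^2-1)$ for $|z|\le\beta$. So it is $C^1$ on all of $\mathbb C$. Its Laplacian is

$$\Delta u=\begin{cases}4\ell/\beta^2&\text{if }|z|<\beta,\\2/|z|^2&\text{if }\beta<|z|<1,\\0&\text{if }|z|>1.\end{cases}$$

On the noncritical points of $Y$ define

$$\Psi=\psi(\rho)+8\ell\log|J|.$$

Let $X$ be a centered complex Gaussian of variance $\eta^2/K^2$, replaced by $0$ when its modulus exceeds $\eta$. Its law is invariant under rotation, and $\mathbb E|X|^2\ge\eta^2/(2K^2)$. If $\Delta u\ge a\ge0$ within distance $\eta$ of $z$, then $u-a|\cdot-z|^2/4$ is subharmonic there. Hence

$$\mathbb E\,u(z+X)-u(z)\ge\frac{a\eta^2}{8K^2}.\tag{2}$$

**Proposition 5.** *Let $p$ be noncritical, with $t=h(p)$ and $|t|\le2$. Then $|\Psi(p)|\le ck\log^2H$. If $p'$ is the end of the lift from $p$ of the segment $[t,t+X]$, then*

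$$\mathbb E\,\Psi(p')-\Psi(p)\ge\frac{w(p)}{64K^2}.$$

*Proof.* First let $\rho(p)\ge2\eta$. Then $0\le\psi(\rho(p))\le2\ell^2$. By (T1), (T2) and (T4), $H^{-34k}\le|J(p)|\le H^k$. This bounds $\Psi(p)$.

Here $p'=\xi(t+X)$. The function $\log|J\circ\xi|$ is harmonic, so it contributes nothing to the expected change. If $\rho(p)=\infty$ we are done, since $\psi\ge0$ and $w(p)=0$. Otherwise Lemma 3(a) gives

$$\psi(\rho(p'))\ge\psi(|t+X-b|),\qquad\psi(\rho(p))=\psi(|t-b|).$$

Since $\log|z|$ is harmonic within distance $\eta$ of $t-b$, we obtain

$$\mathbb E\,\Psi(p')-\Psi(p)\ge\mathbb E\,u(t-b+X)-u(t-b)\ge0.$$

This suffices if $\rho(p)>\frac12$. If $\rho(p)\le\frac12$, the points within $\eta$ of $t-b$ have $|z|\le\frac32\rho(p)<1$. There $\Delta u\ge1/(2\rho(p)^2)$, and (2) gives the lower bound $w(p)/(16K^2)$.

Now let $\rho(p)<2\eta$. The segment almost surely misses $b$, and its lift stays in the set $U$ of Lemma 3(b). On $U$ the logarithmic poles cancel:

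$$\Psi=u(h-b)+4\ell V.$$

This bounds $\Psi(p)$. By (2) with $a=4\ell/\beta^2$, the first term gains at least $\ell/(32K^2)$ in expectation. The second loses at most $4\ell H^{-1/2}\le\ell/(64K^2)$. Finally $\ell\ge w(p)$. □

**Proof of Theorem C1.** Replace by $0$ each increment of the random polygon whose modulus exceeds $\eta$. The resulting walk has independent increments distributed as $X$. Its sides almost surely miss the finitely many critical values. Let $p_0,p_1,\dots$ be the vertices of its lift, and let $\nu$ be the first $j$ with $|h(p_j)|>1$ or $j=\eta^{-2}$. Put $S'=\sum_{j<\nu}w(p_j)$. If the polygon is admissible, then no increment was replaced, $\nu=\eta^{-2}$ and $S'=S$.

By Proposition 5, the process

$$\Psi(p_j)-\frac1{64K^2}\sum_{l<j}w(p_l),$$

stopped at $\nu$, is a submartingale, and $|\Psi(p_j)|\le ck\log^2H$ for $j\le\nu$. So for any stopping time $\nu'\le\nu$,

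$$\mathbb E\Big[\sum_{\nu'\le j<\nu}w(p_j)\ \Big|\ p_0,\dots,p_{\nu'}\Big]\le A,\qquad A=ck\log^3H.$$

We may assume that each term $w(p_j)$ is at most $A$.

We finish as in Khasminskii [1959]. Markov's inequality gives $\operatorname{Prob}(S'>3A)\le\frac12$. When the partial sum first exceeds $3Ai$, it is at most $3Ai+A$. The remaining terms exceed $2A$ in total with conditional probability at most $\frac12$. By induction, $\operatorname{Prob}(S'>3Ai)\le2^{-i}$. □

## 4. Proof of Theorem C2.

Put $G=H^{50}$ and $m=\lceil8\log_2G\rceil$. Along the lift $\rho\ge H^{-20}$, so (T4) gives $\|DF^{-1}\|\le G$. Thus Lemma 1 applies at every point of the lift, with $A=B=G$ and radius $1/(2G^2)$.

A move starts at a time $\tau>0$ with a point $\tilde x$ within $G^{-4}=H^{-200}$ of $p(\tau)$. It produces a point of the same accuracy at an earlier time. Write $t_0=\gamma(\tau)$ and $\bar\rho=\min(1,\rho(p(\tau)))$, and let $\xi(t)=\sum a_l(t-t_0)^l$ be the section through $p(\tau)$. By (T1) and Cauchy's estimate,

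$$\|a_l\|\le R\bar\rho^{-l}\le RG^l.\tag{3}$$

**Lemma 4.** *With at most $cm\log m$ Newton steps one computes vectors $\tilde a_l$, for $0\le l<m$, such that $\|\tilde a_l-a_l\|\le G^{-m}$.*

*Proof.* Let $t_1,\dots,t_m$ be equally spaced on the circle $|t-t_0|=G^{-5}$. On the closed disc it bounds, Lemma 3(a) and (T4) give $\|DF(\xi(t))^{-1}\|\le G$, and hence $\|\xi'\|\le G$. So $\tilde x$ is within $2G^{-4}$ of each $\xi(t_j)$. By Lemma 1(b), $\lceil\log_2(6m)\rceil$ Newton steps for $F-t_je$ give a point $y_j$ within $G^{-6m}$ of $\xi(t_j)$. Set

$$\tilde a_l=\frac1m\sum_jy_j(t_j-t_0)^{-l}.$$

The errors in the $y_j$ contribute at most $G^{-6m+5l}\le G^{-m-5}$. With exact values, the difference from $a_l$ is at most $\sum_{i\ge1}\|a_{l+im}\|G^{-5im}\le G^{-3m}$, by (3). □

Let $r$ be the largest number in $(0,1]$ such that $\|\tilde a_l\|r^l\le2R$ for $1\le l<m$. By (3) and Lemma 4,

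$$r\ge\bar\rho.\tag{4}$$

The number $r$ may exceed the radius of convergence of $\xi$. The next lemma holds in that case too.

**Lemma 5.** *If $\gamma([\tau',\tau])$ lies within $r/4$ of $t_0$, then $\sum_{l<m}\tilde a_l(\gamma(\tau')-t_0)^l$ is within $G^{-4}$ of $p(\tau')$.*

*Proof.* Let $P(t)=\sum_{l<m}a_l(t-t_0)^l$. We have $\|a_0\|\le R$ and $\|a_l\|r^l\le3R$ for $l<m$. So $\|P\|\le4R$ on the disc $|t-t_0|\le r/2$, and there $\|F(P(t))-te\|\le G$ by (T2). This residual vanishes to order $m$ at $t_0$. By the Schwarz lemma, its norm is at most $2^{-m}G\le G^{-7}$ for $|t-t_0|\le r/4$.

The distance $\|P(\gamma(\cdot))-p(\cdot)\|$ is continuous on $[\tau',\tau]$ and vanishes at $\tau$. Whenever it is at most $1/(2G^2)$, Lemma 1(a) shows that it is at most $2G^{-6}$. It is therefore at most $2G^{-6}$ throughout. Replacing the $a_l$ by the $\tilde a_l$ adds at most $2G^{-m}$. □

**Proof of Theorem C2.** Let $\tau$ lie in $I_j=(j\eta^2,(j+1)\eta^2]$. Let $\tau''$ be the least time in $[j\eta^2,\tau]$ with $|\gamma(\tau'')-t_0|\le r/4$. The move goes to

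$$\tau'=\max\big(0,\ \min(\tau'',\ \tau-r^2/16)\big).$$

The polygon is admissible and is affine on $I_j$. So Lemma 5 applies and provides the new point. It remains to count the moves. Write $p_j=p(j\eta^2)$, and call $I_j$ *close* if $\rho(p_j)<2\eta$.

*Moves starting in a close interval.* By Lemma 3(b), over such an interval $\rho=|\gamma-b|$ for a single critical value $b$. By (4), a move that starts and ends in $I_j$ covers a length at least $|t_0-b|/4$ of the side. It therefore contributes at least $\frac15$ to the integral $\int|dt|/|t-b|$ over that side. The side is a segment of length at most $1$ at distance at least $H^{-20}$ from $b$, so this integral is at most $c\log H$. At most one move leaves $I_j$. Hence at most $c\log H=c\,w(p_j)$ moves start in $I_j$, and at most $cS$ start in close intervals.

*The other moves.* Put $\rho_*=\max(\eta,\min(1,\rho))$ along the lift. At the start of such a move $\bar\rho\ge\eta$, by Lemma 3(a). Unless it is the last move, it covers the times $[\tau-\bar\rho^2/16,\tau]$. During these times $\gamma$ stays within $\bar\rho/4$ of $t_0$, so $\rho_*\le\frac54\bar\rho$, again by Lemma 3(a). The move thus contributes at least $\frac1{25}$ to $\int_0^1\rho_*^{-2}\,d\tau$.

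If $I_j$ is close, then $\int_{I_j}\rho_*^{-2}\,d\tau\le1\le w(p_j)$. Otherwise $\rho\ge\rho(p_j)/2$ on $I_j$, and the integral is at most $16\eta^2+4w(p_j)$. Summing over $j$ gives

$$\int_0^1\rho_*^{-2}\,d\tau\le16+4S.$$

The total number of moves is therefore at most $c(1+S)$. □
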